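# Learning Lipschitz Latent-State Simulators in Polynomial Time with a Horizon-Free Exponent via Branched Training Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the output law of a sequential simulator can be learned in Wasserstein distance when part of its state is latent. The simulator is Lipschitz, runs for $p$ periods, has $d\ge2$ state coordinates of which $d_1$ are observed, and is driven by $d'$-dimensional Gaussian shocks. Let $m=\min(d,d')$. If the $n$ training sequences come in suitably sized families that share their shocks up to a known period, an online EM algorithm attains the error $n^{-1/(d+\max(m,4))}$, up to logarithms, in polynomial time. It needs no observability, mixing or non-degeneracy condition. For $m\ge4$ and $p\ge d+m$ the exponent is optimal, even for learners that have unlimited time, choose the shocks and see the latent state. Independent sequences behave differently. If $d_1<d$, $d_1\le d'$ and the noisy XOR conjecture holds, the best polynomial-time rate is $n^{-1/\kappa}$ with $\kappa=pd_1/2+O(d^2)$. The lower bounds are for classes that allow Lipschitz constant 5.

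**Key Words and Phrases:** Sequential simulator, latent state, Wasserstein distance, correlated samples, statistical–computational gap

## 1 INTRODUCTION

Asset prices, traffic and queues are usually simulated one period at a time, by combining the current state with a fresh random shock. Often only part of the state is recorded. Prices are seen, for example, while their volatilities are not. A basic task is to build, from recorded sequences, a new simulator whose output has nearly the same joint law.

Zhu, Liu and Zheng [24] approach this task with neural networks and Wasserstein training. They ask which models can be learned, at what rate, and how correlation among the training sequences affects that rate. With $n$ sequences of $p$ periods and $d_1$ observed coordinates, their bound contains the term $n^{-1/(3D+6)}$, where $D=pd_1$, and a penalty for correlation. Their analysis treats every coordinate as observed. For $D\ge3$ and light tails, resampling independent data gives $n^{-1/D}$ [9]. Both exponents deteriorate with the number of periods. We call this the *curse of horizon*.

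We show that, with latent coordinates, a suitable form of correlation allows an efficient learner to avoid this curse. Call sequences *branched* if they share their shocks up to some period and continue independently, as in nested simulation [10]. Say that a learner has *exponent* $\kappa$ if its error is at most $n^{-1/\kappa+o(1)}$. For Lipschitz simulators with state dimension $d\ge2$, Gaussian shocks of dimension $d'$, and $m=\min(d,d')$, the picture is as follows. The lower bounds require the class to allow Lipschitz constant 5.

| Training sequences | Computation | Best exponent | Source and conditions |
|---|---|---|---|
| branched | polynomial | $\le d+\max(m,4)$ | Theorem 4.1 |
| any design, latent state visible | unlimited | $\ge d+m$ | Theorem 4.2; $p\ge d+m$ |
| independent | polynomial | $D/2+O(d^2)$ | Theorem 4.3; $d_1<d$, $d_1\le d'$, noisy XOR conjecture |
| independent | unlimited | $\le d+d'+2$ | standard argument [6, 23] |

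The first two rows are the main result. When $m\ge4$ they match, so with branched sequences neither the latent state nor the limit on computation costs anything in the exponent.

For fully observed Markov chains with Lipschitz kernels, tractable estimators attain the exponent $2d$ [2, 3]. For $d\ge4$, Theorem 4.1 reaches this exponent even if only one coordinate is observed. Minimum-distance estimators [6, 23] handle latent variables but are not known to be computable efficiently.

Efficient algorithms for hidden Markov models typically need rank conditions [11, 16]. Without them, such models can encode noisy parities [16] and planted constraint satisfaction problems [20]. Our computational lower bound carries that idea over to a Lipschitz recursion with one latent coordinate. The matching upper bound builds on the estimation of low-rank probability matrices [12, 13].

The closest positive results are those of Kakade et al. [14] and Liu and Moitra [15]. They learn finite-alphabet models of finite rank by adaptively conditioning on chosen prefixes. Our access model is incomparable to theirs: it is non-adaptive and never chooses a prefix, but the members of a family share their hidden state. Our models generally have infinite rank, and we obtain the optimal exponent when $m\ge4$.

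Several ingredients of our method are borrowed. The learned simulator resembles a stochastic mesh [5], with estimated transition weights. The update is a weighted form of Soft-Bayes [17]. Adding noise before fitting, at one scale or several, appears in [7, 21]. Relative entropy is used in [15] to keep errors from compounding. The central new step is Lemma 4.5. It bounds the cost of fitting one transition by the information in the *true* transition, however irregular the previously learned laws are.

Section 2 describes the model and Section 3 the method. Section 4 states the theorems and proves the main upper bound. The other proofs are in the appendices.

## 2 MODEL SETUP

A simulator starts from a fixed $X_0\in\mathbb R^d$, where $d\ge2$, and evolves by

$$X_k=G_k(X_{k-1},\eta_k),\qquad k=1,\dots,p. \tag{1}$$

The shocks $\eta_k\in\mathbb R^{d'}$ are independent and the maps $G_k$ are unknown. Write $X_k=(S_k,Y_k)$, where $S_k\in\mathbb R^{d_1}$ is observed and $Y_k$ is latent. The target is the law $\pi$ of $(S_1,\dots,S_p)\in\mathbb R^D$, and the loss is

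$$W(\pi,\hat\pi)=\sup\Big\{\int f\,d(\pi-\hat\pi): f\text{ is 1-Lipschitz for the Euclidean norm}\Big\}.$$

Throughout, $m=\min(d,d')$ and $\bar m=\max(m,4)$. We write $F_{t,x}$ for the law of $(S_t,\dots,S_p)$ when $X_t=x$.

The simulators of [24] have $G_k(x,u)=\mu_k(x)+\Sigma_k(x)u$. We call these *affine*.

A *branched sample* with parameters $(K,B)$ consists of independent families indexed by $t=0,\dots,p$ and $j=1,\dots,K$. Family $(t,j)$ contains $B$ sequences that share $\eta_1,\dots,\eta_t$ and have independent shocks afterwards. Let $x_{t,j}$ be their common state at period $t$, and $s_{t,j}$ its observed part. There are $n=(p+1)KB$ sequences, each with law $\pi$. The learner sees the observed coordinates and the family labels, but no shocks or latent coordinates.

Such data can be obtained from a black-box simulator by reusing random number seeds for the first $t$ periods.

## 3 METHOD

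In this section the states lie in $[0,1]^d$. Section 4.1 reduces the Gaussian case to this one.

### 3.1 Mesh Simulator

The learned simulator has one node for each family. At node $(t,j)$ it outputs $s_{t,j}$ and moves to node $(t+1,l)$ with probability $\bar w_{t,j}(l)$. Its output laws are

$$Q_{p,j}=\delta_{s_{p,j}},\qquad Q_{t,j}=\delta_{s_{t,j}}\otimes\sum_{l=1}^K\bar w_{t,j}(l)\,Q_{t+1,l}. \tag{2}$$

The estimate $\hat\pi$ is the law of the last $p$ outputs under $Q_{0,1}$.

### 3.2 Multiscale Divergence

Fix an integer $I\ge1$. For $i=0,\dots,I$ let

$$r_i=2^{-i},\qquad a_i=r_i^2\Big/\sum_{i'=0}^I r_{i'}^2,$$

so that $\frac34r_i^2\le a_i\le r_i^2$. Let $\phi_r$ be the density of a vector of independent Cauchy variables with scale $r$. For laws $P,Q$ on a unit cube, put $P^{(i)}=P*\phi_{r_i}$ and

$$\mathcal K(P,Q)=\sum_{i=0}^I a_i\,\mathrm{KL}\big(P^{(i)}\,\|\,Q^{(i)}\big).$$

This divergence is convex in $Q$, and $\mathcal K(\delta_s\otimes P,\delta_s\otimes Q)=\mathcal K(P,Q)$.

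### 3.3 Training

The weights are fitted backwards, for $t=p-1,\dots,0$. Fix a node $(t,j)$, write $Q_l=Q_{t+1,l}$, and let $Z_1,\dots,Z_B$ be the values of $(S_{t+1},\dots,S_p)$ in its family. Start from the uniform vector $w_1$. For $b=1,\dots,B$, draw $Z_{b,i}$ by adding fresh noise with density $\phi_{r_i}$ to $Z_b$, and set

$$g_b(l)=\sum_{i=0}^I a_i\frac{Q_l^{(i)}(Z_{b,i})}{\sum_{l'}w_b(l')Q_{l'}^{(i)}(Z_{b,i})},\qquad w_{b+1}(l)=w_b(l)\,\frac{1+\gamma g_b(l)}{1+\gamma}. \tag{3}$$

Here $\gamma>0$ is a step size. Since $\sum_l w_b(l)g_b(l)=1$, every $w_b$ is a probability vector. Each update moves it towards an average of posterior distributions, so (3) is an online EM step. Finally, set $\bar w_{t,j}=B^{-1}\sum_{b=1}^Bw_b$.

By (2), the $K$ densities $Q_l^{(i)}$ can be evaluated at a point in $O(pK^2)$ arithmetic operations. Training therefore takes $O(npIK^2)$ operations.

## 4 STATISTICAL AND COMPUTATIONAL PROPERTIES

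### 4.1 Formulation of Problem

**Assumption 1 (Gaussian shocks).** We have $X_0=0$, the shocks are standard normal, $|G_k(0,0)|\le L$, and

$$|G_k(x,u)-G_k(x',u')|\le L(1+|u|)\,|x-x'|+L\,|u-u'|.$$

Let $\mathcal P$ be the class of these simulators. For suitable $L$ it contains every affine simulator with Gaussian shocks, started at zero, whose $\mu_k$ are Lipschitz and whose $\Sigma_k$ are bounded and Lipschitz. The $\Sigma_k$ may be singular.

**Assumption 2 (bounded version).** The states lie in $[0,1]^d$ and the shocks in $[0,1]^{d'}$, with arbitrary unknown laws. For some $\Lambda\ge1$:

1. each map $G_k(x,\cdot)$ is $\Lambda$-Lipschitz;
2. for each $t$ and all fixed values of the later shocks, the map $X_t\mapsto(S_t,\dots,S_p)$ is $\Lambda$-Lipschitz from the Euclidean norm to the $\ell^1$ norm.

If the $G_k$ are non-expansive in the state, the second condition holds with $\Lambda=(p+1)\sqrt{d_1}$.

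A learner has *exponent* $\kappa$ if $\sup_{\mathcal P}\mathbb EW(\pi,\hat\pi)\le n^{-1/\kappa+o(1)}$, with $p$, $L$ and the dimensions fixed. It is *polynomial-time* if it runs in time polynomial in $n$ and returns a sampler for $\hat\pi$ that does too. Real numbers are read to polynomially many bits, and we disregard the resulting rounding errors.

**Truncation.** Under Assumption 1, $|X_k|\le L(1+|\eta_k|+|X_{k-1}|)$. Condition every shock coordinate to lie in $[-\log n,\log n]$. A sample uses at most $np$ shocks, so its law changes by $n^{-\omega(1)}$ in total variation. By the Cauchy–Schwarz inequality, $\pi$ moves by $n^{-\omega(1)}$ in $W$.

The states now stay in a cube of side $O(\log n)$, and composing $G_k$ with the projection onto this cube does not change the process. After rescaling, Assumption 2 holds with $\Lambda=O((\log n)^p)$. Our learners project the data onto the cube and return laws supported on it. Hence a bound under Assumption 2 that is polynomial in $\Lambda$ gives the same exponent on $\mathcal P$.

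### 4.2 Specific Assumption and Theorems

**Theorem 4.1 (branched sequences).** *Suppose Assumption 2 holds. Let $\varepsilon=2^{-I}$ and take*

$$K=\varepsilon^{-d},\qquad B=\varepsilon^{-\bar m},\qquad \gamma=\varepsilon^{\bar m-2}.$$

*Then the method of Section 3 uses $n=(p+1)\varepsilon^{-(d+\bar m)}$ sequences and satisfies*

$$\mathbb EW(\pi,\hat\pi)\le C\,p^3\Lambda^m I^{7/2}\,\varepsilon,$$

*where $C$ depends only on $d$. In particular, it is a polynomial-time learner with exponent $d+\bar m$ on $\mathcal P$.*

**Theorem 4.2 (optimality).** *Let $L\ge5$ and $p\ge d+m$. Consider any learner that runs the simulator $n$ times, chooses the shocks of each run adaptively, and sees all state coordinates. Then*

$$\sup_{\mathcal P}\mathbb EW(\pi,\hat\pi)\ge c\,n^{-1/(d+m)},$$

*where $c>0$ depends only on $d$. Thus the exponent of Theorem 4.1 is optimal on $\mathcal P$ when $m\ge4$.*

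For independent sequences we use the $q$-partite form of a standard conjecture; see [8] for background and evidence. Let $\sigma\in\{\pm1\}^{q\times M}$ be uniform, and put $\chi_\sigma(a)=\prod_{j=1}^q\sigma_{j,a_j}$ for $a\in[M]^q$. A *planted sample* is a pair $(A,\zeta)$ with $A$ uniform on $[M]^q$ and $\zeta\in\{\pm1\}$ of conditional mean $\chi_\sigma(A)/2$. In a *null sample*, $\zeta$ is an independent fair sign.

**Assumption 3 (noisy XOR conjecture of order $q$).** For no $c>0$ can a randomized algorithm running in time polynomial in $M$ distinguish $M^{q/2-c}$ planted samples, drawn independently given $\sigma$, from as many null samples with error probability tending to zero.

**Theorem 4.3 (independent sequences).** *Let $d_1<d$, $d_1\le d'$, $L\ge5$ and $q=(p-1)d_1\ge3$.*

*(a) Some polynomial-time learner has exponent $\lceil p/2\rceil d_1+(d+2)^2/2$.*

*(b) Under Assumption 3, no polynomial-time learner has exponent less than $q/2$.*

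*(c) Suppose a learner accesses $\pi$ only through $T$ adaptively chosen queries $\int\varphi_t\,d\pi+\tau\xi_t$. Here $\varphi_t$ takes values in the unit ball of a Euclidean space of any dimension, and the $\xi_t$ are independent standard normal vectors. Then, without Assumption 3, its worst-case expected error is at least $(T/\tau^2)^{-1/q-o(1)}$ as $T/\tau^2\to\infty$.*

*Parts (b) and (c) hold already for affine simulators with bounded, time-independent coefficients that use one latent coordinate.*

We make three comments.

- **Gradient training.** Part (c) covers adversarial training with networks of any size, provided the per-sequence gradients are clipped, averaged over $\pi$ and perturbed by noise. Its proof follows the orthogonality arguments of [1, 19].
- **The obstacle in (b) is computational.** The truncated maps $G_k$ have an $\varepsilon$-net of log-cardinality $\varepsilon^{-(d+d')}n^{o(1)}$. Minimum-distance estimation with one Kantorovich potential for each pair of net points [6, 23] has error $n^{o(1)}\big(\varepsilon+\sqrt{\varepsilon^{-(d+d')}/n}\big)$. This gives the exponent $d+d'+2$.
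- **Weak correlation suffices.** In [24], the joint law of the sample must be within $O(n^{1/2-\beta})$ in $W$ of the product of its marginals. For $0<\beta<1/2$, branch at most $n^{1-2\beta}$ sequences and leave the rest independent. Coupling only the branched block shows that this condition holds. Theorem 4.1 then gives the exponent $(d+\bar m)/(1-2\beta)$, which is below $q/2$ for large $p$.

The first experiment of [24] has dimensions $d=d'=6$, $d_1=3$ and $p=15$, for which $3D+6=141$. For the class $\mathcal P$ with these dimensions, branched sequences have optimal exponent 12. Under Assumption 3, independent sequences give polynomial-time learners an exponent of at least 21.

### 4.3 Analysis

We now prove Theorem 4.1. Constants $C$ depend only on $d$. Put $\ell=2D(I+1)$. Each period contributes a training error and a mesh error, and we show that these add up without being amplified.

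#### 4.3.1 Properties of the Divergence

**Lemma 4.4.** *Let $P,P',Q$ be laws on a unit cube of dimension at most $D$.*

*(a) $|\log(P^{(i)}/Q^{(i)})|\le\ell$ everywhere.*

*(b) If $P$ and $P'$ can be coupled within $\ell^1$ distance $h$ almost surely, then $|\log(P^{(i)}/P'^{(i)})|\le2h/r_i$ and*

$$\sqrt{\mathcal K(P,Q)}\le\sqrt{\mathcal K(P',Q)}+C\sqrt{\ell I}\,h.$$

*(c) $W(P,Q)\le CDI^{3/2}\big(\sqrt{\mathcal K(P,Q)}+2^{-I}\big)$.*

*Proof.* For real $y,z,z'$, the triangle inequality in the plane gives

$$\frac{r^2+(y-z')^2}{r^2+(y-z)^2}\le\Big(1+\frac{|z-z'|}{r}\Big)^2.$$

Multiplying over coordinates and integrating proves (a) and the first claim of (b). That claim implies

$$\int\Big(\sqrt{P^{(i)}}-\sqrt{P'^{(i)}}\Big)^2\le\min\{2,(e^{h/r_i}-1)^2\}\le4h^2/r_i^2. \tag{4}$$

Let $\psi(u)=\operatorname{sign}(u-1)\sqrt{2u^2\log u-u^2+1}$. Then

$$\mathcal K(P,Q)=\sum_i a_i\int Q^{(i)}\,\psi\Big(\sqrt{P^{(i)}/Q^{(i)}}\Big)^2.$$

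The derivative $\psi'(u)=2u\log u/\psi(u)$ tends to $0$ at $0$ and to $\sqrt2$ at $1$, and is asymptotic to $\sqrt{2\log u}$ at infinity. So $\psi$ is $C\sqrt\ell$-Lipschitz on $(0,e^{\ell/2}]$. Minkowski's inequality, (a), (4) and $a_i\le r_i^2$ now give the second claim of (b).

For (c), let $f$ be 1-Lipschitz on the cube with $f(0)=0$. Extend it by composing with the projection onto the cube. Then $|f|\le\sqrt D$. If $\xi$ is a standard Cauchy variable,

$$\|f-f*\phi_{r_i}\|_\infty\le D\,\mathbb E\min(r_i|\xi|,1)\le CDIr_i.$$

Since $\phi_r*\phi_r=\phi_{2r}$,

$$f=(f-f*\phi_{r_I})+\sum_{i=1}^I(f-f*\phi_{r_i})*\phi_{r_i}+f*\phi_{r_0}.$$

It follows that

$$\int f\,d(P-Q)\le CDI\Big(r_I+\sum_{i=0}^I r_i\|P^{(i)}-Q^{(i)}\|_1\Big).$$

Pinsker's inequality and the Cauchy–Schwarz inequality finish the proof. ∎

#### 4.3.2 Controlling the Training Error

Fix $t<p$ and a state $x$. Let $X'=G_{t+1}(x,\eta_{t+1})$, abbreviate $F_{x'}=F_{t+1,x'}$, and put $P=\mathbb EF_{X'}$. The continuations in a family with common state $x$ are independent with law $P$.

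We first claim that

$$\mathbb E\int\frac{\big(F^{(i)}_{X'}\big)^2}{P^{(i)}}\le C\Big(\frac{\Lambda^2}{r_i}\Big)^m. \tag{5}$$

By subdividing the shock cube if $d'\le d$, and the state cube otherwise, partition the range of $X'$ into at most $C(\Lambda^2/r_i)^m$ cells of diameter at most $r_i/\Lambda$. For $x',x''$ in one cell $c$, Assumption 2 and Lemma 4.4(b) give $F^{(i)}_{x'}\le e^2F^{(i)}_{x''}$. Hence

$$P^{(i)}\ge e^{-2}\,\mathbb P(X'\in c)\,F^{(i)}_{x'}\qquad\text{for }x'\in c.$$

Each cell therefore contributes at most $e^2$ to the left side of (5), which proves the claim.

**Lemma 4.5.** *Let $Q_1,\dots,Q_K$ be arbitrary laws on the cube. Let $J\in\{1,\dots,K\}$ be any random index defined jointly with $X'$. If $\bar w$ is computed by (3) from $B$ independent draws from $P$, then*

$$\mathbb E\,\mathcal K\Big(P,\sum_l\bar w(l)Q_l\Big)\le\mathbb E\,\mathcal K(F_{X'},Q_J)+\Delta^2,$$

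*where*

$$\Delta^2=\frac{\log K}{\gamma B}+C\gamma\ell^2\Lambda^{2m}\Big(\sum_{i=0}^I r_i^{2-m/2}\Big)^2.$$

*Proof.* Since $w_1(l)=1/K$ and $w_{B+1}(l)\le1$, every $l$ satisfies

$$\sum_{b=1}^B\log(1+\gamma g_b(l))\le\log K+B\gamma. \tag{6}$$

Take $(X',J)$ independent of the training draws. Fix $b$, condition on $w_b$, and write $Q=\sum_lw_b(l)Q_l$. Evaluating all densities at $Z_{b,i}$, define

$$\rho_i=\frac{F^{(i)}_{X'}}{P^{(i)}},\qquad v_i=\frac{Q_J^{(i)}\,P^{(i)}}{Q^{(i)}\,F^{(i)}_{X'}}.$$

Then

$$g_b(J)=\sum_ia_i\rho_iv_i\ \ge\ \tilde g:=\sum_ia_i\rho_i\min(v_i,2\ell+1)\ \ge\ 0.$$

Lemma 4.4(a) gives $\log v_i\le2\ell$, and so $\min(v_i,2\ell+1)\ge1+\log v_i$. The variable $Z_{b,i}$ has density $P^{(i)}$ and is independent of $(X',J)$. Weighting by $\rho_i$ changes its conditional density to $F_{X'}^{(i)}$. Consequently,

$$\mathbb E\big[\rho_i(1+\log v_i)\big]=1+\mathrm{KL}\big(P^{(i)}\|Q^{(i)}\big)-\mathbb E\,\mathrm{KL}\big(F_{X'}^{(i)}\|Q_J^{(i)}\big).$$

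Summing with weights $a_i$ gives

$$\mathbb E\tilde g\ge1+\mathcal K(P,Q)-\mathbb E\,\mathcal K(F_{X'},Q_J).$$

The moment $\mathbb E\rho_i^2$ equals the left side of (5). By Minkowski's inequality,

$$\mathbb E\tilde g^2\le C\ell^2\Lambda^{2m}\Big(\sum_i r_i^{2-m/2}\Big)^2.$$

Finally, $\log(1+\gamma g_b(J))\ge\log(1+\gamma\tilde g)\ge\gamma\tilde g-\gamma^2\tilde g^2/2$. Insert this in (6) with $l=J$, take expectations, and divide by $\gamma B$. Convexity of $\mathcal K(P,\cdot)$ completes the proof. ∎

The error already present in the $Q_l$ enters with coefficient exactly one, and their number enters only through $\log K$.

#### 4.3.3 Controlling the Mesh Error

Define

$$e_t^2=\mathbb E\,\mathcal K\big(F_{t,x_{t,1}},Q_{t,1}\big),$$

so that $e_p=0$.

**Lemma 4.6.** *For $t<p$, we have $e_t\le e_{t+1}+C\sqrt{\ell I}\,\Lambda K^{-1/d}+\Delta$.*

*Proof.* We need an index $J$ whose node is near $X'$, but whose selection does not favor badly fitted nodes. We use a space-filling tour, as in [18].

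Draw $X'=G_{t+1}(x_{t,1},\eta)$ with a fresh shock. It has the law of $X_{t+1}$ and is independent of all layers after $t$. Write $(x_l,Q_l)=(x_{t+1,l},Q_{t+1,l})$ for $1\le l\le K$. Add a fictitious node $(x_0,Q_0)$ with $x_0=X'$, trained in the same way on a fresh family. Given the layers after $t+1$, these $K+1$ pairs are independent and identically distributed.

Let $H:[0,1]\to[0,1]^d$ be the Hilbert curve. It is onto and satisfies $|H(u)-H(u')|\le C|u-u'|^{1/d}$. Order the nodes cyclically by the smallest preimage of their states under $H$, breaking ties uniformly at random. Let $\mathsf s$ be the successor map and put $J=\mathsf s(0)$.

The map $\mathsf s$ is a permutation without fixed points, and $\sum_l|x_l-x_{\mathsf s(l)}|^d\le C$. Exchangeability therefore gives

$$\mathbb E|X'-x_J|^d\le\frac CK,\qquad \mathbb E\,\mathcal K(F_{x_J},Q_J)=\frac1{K+1}\,\mathbb E\sum_{l=0}^K\mathcal K\big(F_{x_{\mathsf s(l)}},Q_{\mathsf s(l)}\big)=e_{t+1}^2. \tag{7}$$

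The laws $F_{t,x_{t,1}}$ and $Q_{t,1}$ have the same first factor $\delta_{s_{t,1}}$. Apply Lemma 4.5 conditionally on $x_{t,1}$ and on the layers after $t$. This yields

$$e_t^2\le\mathbb E\,\mathcal K(F_{X'},Q_J)+\Delta^2.$$

By Assumption 2 and Lemma 4.4(b),

$$\sqrt{\mathcal K(F_{X'},Q_J)}\le\sqrt{\mathcal K(F_{x_J},Q_J)}+C\sqrt{\ell I}\,\Lambda\,|X'-x_J|.$$

Take $L^2$ norms, and use (7) and $d\ge2$. ∎

#### 4.3.4 Balancing

With the parameters of Theorem 4.1,

$$K^{-1/d}=\varepsilon,\qquad \frac{\log K}{\gamma B}\le CI\varepsilon^2,\qquad \gamma\Big(\sum_i r_i^{2-m/2}\Big)^2\le\varepsilon^{\bar m-2}(I+1)^2\varepsilon^{4-\bar m}\le CI^2\varepsilon^2.$$

Thus $\Delta\le CDI^2\Lambda^m\varepsilon$. Summing Lemma 4.6 over $t$ gives $e_0\le CpDI^2\Lambda^m\varepsilon$. Since $e_0^2=\mathbb E\,\mathcal K(\pi,\hat\pi)$, Lemma 4.4(c) and Jensen's inequality give

$$\mathbb EW(\pi,\hat\pi)\le CpD^2I^{7/2}\Lambda^m\varepsilon.$$

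As $D\le pd$, this is the stated bound. The claim for $\mathcal P$ follows by truncation. ∎

## 5 CONCLUSION

For Lipschitz simulators with Gaussian shocks, branched training sequences give a polynomial-time learner whose exponent does not depend on the horizon. That exponent is optimal when $m\ge4$, $p\ge d+m$ and $L\ge5$. In the setting of Theorem 4.3, the noisy XOR conjecture rules out a horizon-free exponent for polynomial-time learning from independent sequences.

Several questions remain. For $m\le3$ we have a gap between $d+m$ and $d+4$. Theorem 4.2 uses maps that are nonlinear in the shock, so we do not claim optimality for the affine subclass. We do not treat heavy-tailed shocks. Finally, branching requires a system that can be restarted or re-seeded, which excludes a single historical record.

## APPENDICES

## A PROOF OF THEOREM 4.2

Let $\Phi$ be the standard normal distribution function and put $U_k=\Phi(\eta_k)-\frac12$, coordinatewise. Divide $[-\frac12,\frac12]^{d+m}$ into $N$ cubes of side $h$, where $1/h=\lceil(2n)^{1/(d+m)}\rceil$. Then $N\ge2n$. For signs $\omega=(\omega_c)$, one for each cube, define

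$$T_\omega(z)=z+\tfrac12\,\omega_c\operatorname{dist}(z,\partial c)\,e_{d+1}\qquad(z\in c),$$

where $e_{d+1}$ is a coordinate vector. Let $T_\omega$ be the identity elsewhere. This map is $\frac32$-Lipschitz and sends the interior of each cube into itself.

The simulator works in three stages.

1. For $k\le d$, it sets $X_k=(U_k^1,X_{k-1}^1,\dots,X_{k-1}^{d-1})$.
2. At period $d+1$, it forms $Z=(X_d,U_{d+1}^1,\dots,U_{d+1}^m)$. The new state consists of the last $m$ coordinates of $T_\omega(Z)$, followed by zeros.
3. In each later period, it shifts the state one place to the left and fills with zero.

Assumption 1 holds with $L=5$. Under Gaussian shocks, $Z$ is uniform. The first coordinates of $S_1,\dots,S_{d+m}$ list the coordinates of $T_\omega(Z)$ in a fixed order.

Within one cube, the laws of $T_\omega(Z)$ for the two signs are mirror images in the direction $e_{d+1}$. They have different means and do not charge the boundary. Some Lipschitz function with compact support in the open cube therefore distinguishes them. Taking its odd part and rescaling gives 1-Lipschitz functions $f_c$, supported in $c$, with

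$$\mathbb Ef_c(T_\omega(Z))=\omega_c\,c_0h/N,$$

where $c_0>0$ depends only on $d+m$. Every signed sum of the $f_c$ is 1-Lipschitz. Viewing them as functions of the observed sequence, we obtain

$$W(\pi_\omega,\hat\pi)\ge\sum_c\Big|\int f_c\,d\hat\pi-\omega_c\,c_0h/N\Big|.$$

Now draw $\omega$ uniformly. Whatever shocks are chosen, a run depends on at most one sign. After $n$ runs, at least $N/2$ signs are unvisited, and they remain uniform given everything the learner has seen. Each contributes at least $c_0h/N$ in conditional expectation. The average risk is therefore at least $c_0h/2$. ∎

## B PROOF OF THEOREM 4.3(b) AND (c)

### B.1 The Hard Simulators

Let $M$ be large, $\lambda=1/\log M$ and $\delta=\lambda/M$. Let $\tau_a$ be the tent function of height one on $[(a-1)/M,a/M]$. For $j\le q$ put

$$g_j(s)=\sum_{a=1}^M\sigma_{j,a}\,\tau_a(\Phi(s)).$$

These functions are bounded by one and $M$-Lipschitz.

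Let $b_k:\mathbb R\to[0,1]$ be 4-Lipschitz, equal to one on $[k-\frac14,k+\frac14]$, and zero outside $(k-\frac12,k+\frac12)$. Let $\mathrm{st}$ be a bounded 2-Lipschitz function equal to $k$ on $[k-\frac14,k+\frac14]$ for $0\le k\le p$. Write $[y]_\delta$ for the projection of $y$ onto $[-\delta,\delta]$, and set

$$H_k(s,y)=b_k(y)\,[y-k]_\delta\prod_{j=1}^{d_1}g_{(k-1)d_1+j}(s^j),\qquad 1\le k\le p-1.$$

The simulator uses one latent coordinate $y$ and keeps the others at zero. From the state $(s,y)$, with shock $u$, it moves to

$$
\begin{aligned}
y'&=1+\mathrm{st}(y)+\delta b_0(y)+\sum_{k=1}^{p-1}H_k(s,y),\\
s'^{\,1}&=H_{p-1}(s,y)+\big(1-(1-M^{-1})\,b_{p-1}(y)\big)u^1,\\
s'^{\,j}&=u^j\qquad(2\le j\le d_1).
\end{aligned}
$$

This simulator is affine, with bounded time-independent coefficients. The $H_k$ are nonzero on disjoint strips and are $(1+o(1))$-Lipschitz, because $\delta M\to0$. Hence Assumption 1 holds with $L=5$ for large $M$.

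By induction, $Y_k$ equals $k$ plus $\delta$ times the product of the $g_j$ evaluated at the coordinates of $S_1,\dots,S_{k-1}$. The law $\pi_\sigma$ can therefore be described as follows.

- The vector $Z=(S_1,\dots,S_{p-1})$ is standard normal in $\mathbb R^q$.
- The cell $A\in[M]^q$ containing $\Phi(Z)$ is uniform.
- The weight $\theta=\prod_j\tau_{A_j}(\Phi(Z_j))$ is a product of $q$ independent uniform variables, independent of $A$.
- Given $Z$, the variable $V=MS_p^1$ has law $\mathcal N(\lambda\theta\chi_\sigma(A),1)$. The other coordinates of $S_p$ are independent standard normal variables.

Let $\pi_*$ be the law obtained by giving $V$ an independent fair sign. It does not depend on $\sigma$, and

$$\frac{d\pi_\sigma}{d\pi_*}=1+\chi_\sigma(A)\tanh(\lambda\theta V). \tag{8}$$

### B.2 Decoding

Put $f_a=M^{-1}\mathbf 1\{A=a\}\,\theta\,[V]_1$. Every signed sum of the $f_a$ is a continuous function of $q+1$ path coordinates, and is 1-Lipschitz in each. Moreover,

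$$\int f_a\,d\pi_\sigma=\chi_\sigma(a)M^{-q}\alpha,\qquad \alpha=M^{-1}\mathbb E\big(\theta\,[\lambda\theta+\eta_p^1]_1\big)\ge c_q\lambda/M.$$

It follows that

$$\sum_a\Big|\int f_a\,d\hat\pi-\chi_\sigma(a)M^{-q}\alpha\Big|\le\sqrt{q+1}\;W(\pi_\sigma,\hat\pi). \tag{9}$$

So the sign of $\int f_a\,d\hat\pi$ differs from $\chi_\sigma(a)$ on at most a fraction $C_qM\log M\cdot W(\pi_\sigma,\hat\pi)$ of the cells.

### B.3 Proof of (b)

We turn a sample $(A,\zeta)$ into a sequence, in the spirit of the rejection kernels of [4]. Draw $Z$ from the normal law conditioned on the cell $A$. Draw $|V|$ as the absolute value of an $\mathcal N(\lambda\theta,1)$ variable. Give $V$ a random sign with mean

$$\zeta\min\{1,\,2\tanh(\lambda\theta|V|)\},$$

and draw the remaining coordinates independently. For a planted sample, (8) shows that the sign has the correct conditional law unless $2\lambda|V|>1$. That event has probability $M^{-\omega(1)}$. Hence polynomially many planted samples yield as many sequences, whose joint law is within $o(1)$ in total variation of that of independent draws from $\pi_\sigma$.

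Suppose a polynomial-time learner has exponent $\kappa<q/2$. Choose $\kappa'\in(\kappa,q/2)$ and run it on $n=\lceil M^{\kappa'}\rceil$ transformed samples. In the planted case, Markov's inequality gives $W(\pi_\sigma,\hat\pi)=o(\alpha)$ with probability $1-o(1)$.

Estimate all the integrals $\int f_a\,d\hat\pi$ from $M^{2q+2}$ draws of the returned sampler. Since $|f_a|\le1/M$, the expected sum of the absolute errors is at most $M^{-2}=o(\alpha)$. By (9), with probability $1-o(1)$ the estimated signs agree with $\chi_\sigma$ on a fraction $1-o(1)$ of the cells.

Use these signs to predict $\zeta$ in $n$ further samples. The success rate tends to $3/4$ in the planted case and to $1/2$ in the null case. The test takes polynomial time and uses $2n\le M^{q/2-c}$ samples for some $c>0$. This contradicts Assumption 3. ∎

### B.4 Proof of (c)

For uniform $\sigma$, the variables $\chi_\sigma(a)$ are orthonormal. By (8), every fixed $\varphi$ with $|\varphi|\le1$ satisfies

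$$\mathbb E_\sigma\Big|\int\varphi\,d(\pi_\sigma-\pi_*)\Big|^2=\sum_a\Big|\int_{\{A=a\}}\varphi\tanh(\lambda\theta V)\,d\pi_*\Big|^2\le M^{-q}.$$

Let $R_\sigma$ and $R_*$ be the laws of the learner's transcript, including its internal randomness, under $\pi_\sigma$ and $\pi_*$. Under $R_*$ the queries are independent of $\sigma$. The chain rule for relative entropy therefore gives

$$\mathbb E_\sigma\mathrm{KL}(R_*\|R_\sigma)\le\frac{TM^{-q}}{2\tau^2}.$$

Take $M=\lceil(4T/\tau^2)^{1/q}\rceil$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Under $R_*$, the decoded signs are wrong on half of the cells in expectation. Under $R_\sigma$, they are thus wrong on at least a quarter, on average over $\sigma$. By (9), the average risk is at least $c_q/(M\log M)$. ∎

## C PROOF OF THEOREM 4.3(a)

By truncation we may work under Assumption 2. Constants may now depend on $p$.

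### C.1 Approximate Low Rank

Let $1/\varepsilon$ be an integer. Round each observed coordinate $s$ independently to a point $o\in\varepsilon\mathbb Z\cap[0,1]$, with probability proportional to $e^{-|s-o|/\varepsilon}$. This moves $\pi$ by at most $C\varepsilon$ in $W$. The logarithm of each rounding probability is $(2/\varepsilon)$-Lipschitz in $s$.

Let $t=\lfloor p/2\rfloor$. Let $U$ and $V$ be the rounded observations up to and after period $t$. Each takes at most $N=(1+1/\varepsilon)^{\lceil p/2\rceil d_1}$ values. Denote their joint probability matrix by $P$, its marginals by $P_1$ and $P_2$, and the law of $V$ given $X_t=x$ by $f_x$. With $\Gamma=2\Lambda/\varepsilon$,

$$P(u,v)=\mathbb E\big[\mathbf 1\{U=u\}f_{X_t}(v)\big],\qquad f_x\le e^{\Gamma|x-x'|}f_{x'}.$$

The cell argument used for (5) gives $\mathbb E\sum_vf_{X_t}(v)^2/P_2(v)\le C\Gamma^d$.

Round $X_t$ to a point $\bar X$ of an $h$-net, where $h=\varepsilon\Gamma^{-1-d/2}$. The matrix $\bar P(u,v)=\mathbb E[\mathbf 1\{U=u\}f_{\bar X}(v)]$ has rank at most $k=\lceil Ch^{-d}\rceil$. Since $|f_{X_t}-f_{\bar X}|\le2\Gamma hf_{X_t}$, the Cauchy–Schwarz inequality gives

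$$\sum_{u,v}\frac{(P-\bar P)(u,v)^2}{P_1(u)P_2(v)}\le\mathbb E\sum_v\frac{(f_{X_t}-f_{\bar X})(v)^2}{P_2(v)}\le Ch^2\Gamma^{d+2}=C\varepsilon^2. \tag{10}$$

### C.2 Estimation

Take two independent samples of size $n_0=\lceil kN\log(2N)/\varepsilon^2\rceil$. Let $\hat P_1,\hat P_2$ be the empirical marginals of the first sample, with $1/N$ added to every entry. Each has total mass at most two. By Chernoff's bound, $P_1\le2\hat P_1$ and $P_2\le2\hat P_2$, except with probability at most $2Ne^{-n_0/(4N)}\le C\varepsilon$. Condition on a first sample for which these inequalities hold.

Define

$$A(u,v)=P(u,v)\Big/\sqrt{\hat P_1(u)\hat P_2(v)}.$$

Define $\bar A$ in the same way from $\bar P$, and $\hat A$ from the empirical matrix of the second sample. By (10), $\|A-\bar A\|_F\le C\varepsilon$.

The matrix $\hat A$ is an average of $n_0$ independent copies of a matrix $E$ with mean $A$ and $\|E\|_{\rm op}\le N$. The matrices $\mathbb EEE^\top$ and $\mathbb EE^\top E$ are diagonal with entries at most $2N$. Under these bounds, the matrix Bernstein inequality [22, Corollary 6.2.1] states that

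$$\mathbb E\|\hat A-A\|_{\rm op}\le\sqrt{\frac{4N\log(2N)}{n_0}}+\frac{2N\log(2N)}{3n_0}\le\frac{C\varepsilon}{\sqrt k}.$$

Let $\hat A_k$ be a best approximation of $\hat A$ in Frobenius norm among matrices of rank at most $k$. Expanding $\|\hat A_k-\hat A\|_F^2\le\|\bar A-\hat A\|_F^2$ gives

$$\|\hat A_k-A\|_F^2\le\|\bar A-A\|_F^2+2\sqrt{2k}\,\|\hat A-A\|_{\rm op}\big(\|\hat A_k-A\|_F+\|\bar A-A\|_F\big).$$

Hence $\mathbb E\|\hat A_k-A\|_F\le C\varepsilon$.

Multiply $\hat A_k$ entrywise by $\sqrt{\hat P_1\hat P_2}$. By the Cauchy–Schwarz inequality, the result is within $2\|\hat A_k-A\|_F$ of $P$ in $\ell^1$. Taking its positive part and normalizing at most doubles this distance. If the positive part vanishes, return any law on the grid. The resulting law satisfies $\mathbb EW(\pi,\hat\pi)\le C\varepsilon$.

The computation is a single singular value decomposition, so it takes polynomial time. Since $\Lambda$ is polylogarithmic in the sample size, the number of sequences is

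$$2n_0=\varepsilon^{-\lceil p/2\rceil d_1-d(2+d/2)-2-o(1)}=\varepsilon^{-\lceil p/2\rceil d_1-(d+2)^2/2-o(1)}.\qquad∎$$

## REFERENCES

[1] E. Abbe and C. Sandon. 2020. On the universality of deep learning. *NeurIPS*.

[2] J. Backhoff, D. Bartl, M. Beiglböck, and J. Wiesel. 2022. Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability* 32.

[3] D. Bartl and S. Eckstein. 2025. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.

[4] M. Brennan, G. Bresler, and W. Huleihel. 2018. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

[5] M. Broadie and P. Glasserman. 2004. A stochastic mesh method for pricing high-dimensional American options. *Journal of Computational Finance* 7.

[6] M. Chae. 2022. Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.

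[7] M. Chae, D. Kim, Y. Kim, and L. Lin. 2023. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *Journal of Machine Learning Research* 24.

[8] V. Feldman, W. Perkins, and S. Vempala. 2018. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing* 47.

[9] N. Fournier and A. Guillin. 2015. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields* 162.

[10] M. Gordy and S. Juneja. 2010. Nested simulation in portfolio risk measurement. *Management Science* 56.

[11] D. Hsu, S. Kakade, and T. Zhang. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences* 78.

[12] Q. Huang, S. Kakade, W. Kong, and G. Valiant. 2016. Recovering structured probability matrices. arXiv:1602.06586.

[13] A. Jain and A. Orlitsky. 2020. Linear-sample learning of low-rank distributions. *NeurIPS*.

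[14] S. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. 2023. Learning hidden Markov models using conditional samples. arXiv:2302.14753.

[15] A. Liu and A. Moitra. 2024. Model stealing for any low-rank language model. arXiv:2411.07536.

[16] E. Mossel and S. Roch. 2006. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability* 16.

[17] L. Orseau, T. Lattimore, and S. Legg. 2017. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.

[18] L. Platzman and J. Bartholdi. 1989. Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM* 36.

[19] S. Shalev-Shwartz, O. Shamir, and S. Shammah. 2017. Failures of gradient-based deep learning. *ICML*.

[20] V. Sharan, S. Kakade, P. Liang, and G. Valiant. 2018. Prediction with a short memory. *STOC*.

[21] Y. Song and S. Ermon. 2019. Generative modeling by estimating gradients of the data distribution. *NeurIPS*.

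[22] J. Tropp. 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

[23] Y. Yatracos. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.

[24] T. Zhu, H. Liu, and Z. Zheng. 2023. Learning to simulate sequentially generated data via neural networks and Wasserstein training. *ACM Transactions on Modeling and Computer Simulation* 33, 3, Article 9.
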